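# Nearly tight Chernoff bounds for convex mutual exclusivity scores of gene clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for driver pathway discovery partition genes into modules whose mutations tend to be mutually exclusive. The standard null model for judging such a partition is the uniform distribution on binary mutation matrices with the observed gene frequencies and patient burdens. Sampling from this model cannot resolve small $p$-values. We study the lower tail of any score that adds, over clusters and patients, an integer-valued convex function of the number of mutated genes. Examples are the number of co-mutated pairs inside clusters and the Multi-Dendrix coverage overlap. For all margins and all partitions, we prove that the Chernoff bound is tight up to a fixed polynomial factor and a shift of the threshold by $2\Delta-1$, where $\Delta$ bounds the second differences of the scores. Both examples have $\Delta=1$. When $\Delta=1$, no shift is needed for a single module of any size, or for arbitrarily many modules whose scores have a bounded number of kinks. Together with a recent algorithm for counting bounded contingency tables, this gives a fully polynomial randomized approximation scheme for the $p$-value in these two cases. In the remaining cases the error is relative to the $p$-value at the shifted threshold. Without convexity, or with overlapping clusters, it is NP-hard even to decide whether the tail probability is positive.

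## 1 Introduction

Driver mutations that act through a common pathway are seldom found in the same tumor. This observation underlies MEMo [2], Dendrix [3], Multi-Dendrix [4] and CoMEt [5]. The C$^3$ method of Hou, Emad, Puleo, Ma and Milenkovic [1] uses correlation clustering to extend the search to large modules and to partitions of the whole gene set. Its objective penalizes co-mutated pairs of genes that are placed in one cluster.

The output of such a method is difficult to validate. The authors of [1] found the exact test of CoMEt too expensive at the cluster sizes they could reach. They mention the permutation test as an alternative, and they evaluate each cluster by the median of its pairwise Fisher $p$-values. That median is not a $p$-value for the cluster or for the clustering, and it ignores the large differences in mutation burden between patients.

The permutation test accounts for burden by fixing all row and column sums. Matrices with given margins can be sampled in polynomial time [7, 8], and Fu, Qin and Wang [9] recently proved that the usual swap chain does so for all margins. However, about $1/p$ samples are needed to observe an event of probability $p$. Leiserson, Reyna and Raphael [6] identified this obstacle and replaced the null model by a weighted surrogate. Their exact recursion for the surrogate is exponential in the module size, and their saddlepoint approximation is supported empirically. Recent counting algorithms for bounded tables [10] and for common bases of two matroids [11] do not directly apply, because a threshold on the score is an additional global constraint.

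We show that this global constraint can be replaced by an exponential weight. For integer-valued convex scores, the price is a polynomial factor and a small shift of the threshold. For the pairwise count and the coverage overlap, the shift is at most one. It is zero for a single module, for the total overlap of any partition, and for the pairwise count of any partition with bounded cluster sizes. No assumption is made on the margins or on how small the $p$-value is. We know of no published guarantee of this kind for the score of an entire clustering.

Section 2 outlines the argument and the sources of its ingredients. Section 3 defines the scores and the algorithm. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplement.

## 2 Approach

Let $Q$ be the score of a random matrix, with small values indicating exclusivity. A classical way to estimate $\Pr[Q\le t]$ is to sample matrices with weight $e^{-\beta Q}$ and then undo the weighting [12]. This is efficient when the Chernoff bound is close to the true tail. It fails if the weighted distribution splits into two phases, one far below $t$ and one far above, with almost no mass between them. Our task is to rule this out.

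We view matrices as integer flows and proceed in three steps.

First, we attach a price to every node of the flow network. The prices come from the theory of Lorentzian polynomials [13], which Brändén, Leake and Pak [14] applied to contingency tables.

Second, we repeatedly draw two independent matrices and condition on their sum. Each round keeps at least one half of the probability that the two matrices lie on opposite sides of $t$. It keeps at most one third of a moment that detects coordinates differing by two or more. After logarithmically many rounds, we have, with inverse polynomial probability, two flows on opposite sides of $t$ that differ by at most one on every edge. This is a localization scheme in the general sense of Chen and Eldan [15]. Conditioning on a sum of independent copies is also used, for another purpose, in [16].

Third, we transform one flow into the other by reversing circuits, using the edge pairings of Mihail and Winkler [17]. A partly reversed circuit violates conservation at its two ends. We keep both ends at the same level of patient burden, so that a bounded number of changes repairs the violation. This uses the mountain climbing theorem, which was applied to switch chains in [18, 19]. The prices control the score of the repaired matrix.

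## 3 Methods

### 3.1 Clustering scores

There are $n_g\ge1$ genes and $n_p\ge2$ patients. Let $\Omega\neq\emptyset$ be the set of binary $n_g\times n_p$ matrices with row sums $r_i$ and column sums $c_j$. The genes are partitioned into clusters $M_1,\dots,M_m$. Genes outside all modules are treated as singleton clusters. The size of the instance is
$$N=(n_g+m)\,n_p\ge4.$$

For $A\in\Omega$, let $x_{lj}(A)=\sum_{i\in M_l}A_{ij}$. Each cluster has a convex score $\phi_l:\{0,\dots,|M_l|\}\to\mathbb Z$, and
$$Q(A)=\sum_{l=1}^m\sum_{j=1}^{n_p}\phi_l\big(x_{lj}(A)\big).$$
Adding an affine function to $\phi_l$ changes $Q$ by a constant on $\Omega$. We therefore assume $\phi_l(0)=\phi_l(1)=0$. We extend $\phi_l$ linearly beyond both ends of its domain and write
$$\nabla_l(x)=\phi_l(x)-\phi_l(x-1),\qquad \delta_l(x)=\nabla_l(x+1)-\nabla_l(x)\ge0.$$
Thus $\phi_l(x)=\sum_{s=1}^{|M_l|-1}\delta_l(s)(x-s)_+$. A *kink* of $\phi_l$ is a point $s$ with $\delta_l(s)>0$.

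Two parameters enter the results:

- $\Delta$ is a positive integer with $\delta_l(s)\le\Delta$ for all $l$ and $s$.
- $\kappa=0$ if at most one cluster has a score with a kink. Otherwise $\kappa$ is the largest number of kinks of a single score.

The *pairwise count* is $\phi_l(x)=\binom x2$. If $\mathcal S(u)$ is the set of patients in which gene $u$ is mutated, it gives
$$Q=\sum_l\sum_{\{u,v\}\subseteq M_l}|\mathcal S(u)\cap\mathcal S(v)|.$$
This is the within-cluster cost of C$^3$ before its weights are normalized. The *overlap* is $\phi_l(x)=(x-1)_+$. On $\Omega$, the Multi-Dendrix weight is a decreasing affine function of the resulting $Q$. Both scores have $\Delta=1$.

### 3.2 The algorithm

Let $A$ be uniform on $\Omega$. For an integer $t$, define
$$p(t)=\Pr[Q(A)\le t],\qquad G(\beta)=\mathbb E\,e^{\beta(t-Q(A))},\qquad \mathrm{Ch}(t)=\inf_{\beta\ge0}G(\beta).$$
Markov's inequality gives the Chernoff bound $p(t)\le\mathrm{Ch}(t)$. Let $\pi_\beta$ be the distribution on $\Omega$ proportional to $e^{-\beta Q}$. Put $L=\Delta N^2$, so that $0\le Q\le L$.

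**Algorithm 1.** *Input:* the instance, an integer $t$, an accuracy $\varepsilon\in(0,1)$ and a parameter $R$.

1. If $t<0$, output $0$. If $t\ge L$, output $1$.
2. For each $\beta\in\{0,1/L,2/L,\dots,N\}$, estimate $G(\beta)$ within a factor $1\pm\varepsilon/3$. Keep the $\beta$ with the smallest estimate $\widehat G$.
3. Draw $\lceil10^4R^2/\varepsilon^2\rceil$ independent matrices of $\Omega$, from a law within total variation distance $\varepsilon/(60R)$ of $\pi_\beta$.
4. Output $\widehat p$, the product of $\widehat G$ and the sample mean of $e^{\beta(Q-t)}\mathbf 1[Q\le t]$.

Steps 2 and 3 use the following result from a 2026 preprint. An FPRAS is a randomized algorithm that achieves relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

**Fact 1** ([10]). *There is an FPRAS for counting nonnegative integer matrices with prescribed row sums, column sums and individual entry bounds. Zero bounds are allowed.*

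## 4 Results

### 4.1 Performance guarantees

The main result is structural and does not depend on Fact 1.

**Theorem 1.** *For all feasible margins, all partitions, all integer-valued convex scores and every integer $t$:*

*(a)* $\;p(t)\le\mathrm{Ch}(t)\le N^{90}\,p(t+2\Delta-1)$.

*(b) If $\Delta=1$, then* $\;p(t)\le\mathrm{Ch}(t)\le N^{90(\kappa+1)}\,p(t)$.

The function $\log\mathrm{Ch}(t)$ is an infimum of affine functions of $t$. Hence, for $\Delta=1$ and bounded $\kappa$, the whole lower tail is log-concave up to a polynomial factor.

**Theorem 2.** *In the setting of Theorem 1, Algorithm 1 can be implemented, using Fact 1, in time polynomial in $N$, $\Delta$, $R$ and $1/\varepsilon$. Each of the following holds with probability at least $3/4$.*

*(a) If $R=N^{90}$, then* $|\widehat p-p(t)|\le\varepsilon\,p(t+2\Delta-1)$.

*(b) If $\Delta=1$ and $R=N^{90(\kappa+1)}$, then* $|\widehat p-p(t)|\le\varepsilon\,p(t)$.

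### 4.2 Testing modules and clusterings

Theorem 2 specializes as follows.

| Object tested | Score | Error | Running time |
|---|---|---|---|
| One module of any size | any with $\Delta=1$ | $\varepsilon p(t)$ | polynomial |
| Any partition | overlap | $\varepsilon p(t)$ | polynomial |
| Any partition with cluster sizes at most $K$ | pairwise count | $\varepsilon p(t)$ | polynomial for fixed $K$ |
| Any partition | pairwise count | $\varepsilon p(t+1)$ | polynomial |

Neither convexity nor disjointness can simply be dropped from Theorem 2(b).

**Proposition 3.** *It is NP-hard to decide whether $p(t)>0$ in each of these settings:*

*(i) disjoint clusters with the score $\mathbf 1[x\neq1]$, or with the score $\mathbf 1[x\ge2]$;*

*(ii) overlapping clusters of size two with the pairwise count.*

*Hence these problems have no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.*

The first score in (i) is equivalent to CoMEt's count of exclusive patients, summed over clusters.

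## 5 Discussion and Conclusion

For convex exclusivity scores, conditioning on both margins does not make small $p$-values inherently hard to approximate. Subject to the shift in Theorem 1, a single exponential tilt captures the tail, however uneven the patient burdens are.

The results have several limits. We have not optimized the exponents, and the algorithm as analyzed is not practical. The partition is treated as fixed, so a partition chosen from the same data needs a separate correction for selection. The normalization of each pair by $\min(|\mathcal S(u)|,|\mathcal S(v)|)$ in [1] is outside our class of scores. Finally, for the pairwise count with two or more large clusters, we have not obtained an FPRAS. There the error is measured against $p(t+1)$.

## Supplement – Proofs of the Performance Guarantees

### Proof of Theorem 1

If $p(t)=0$, then $\mathrm{Ch}(t)=0$. If $p(t)\ge1/2$, then $\mathrm{Ch}(t)\le1\le2p(t)$. In the remaining case, $\pi_\beta(Q\le t)$ starts below $1/2$ and tends to $1$, so we may fix $\beta>0$ with
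$$\pi_\beta(Q\le t)=\tfrac12.$$
Put $W=\sum_{A\in\Omega}e^{-\beta Q(A)}$ and $\tau=\beta^{-1}\ln(8N^2)$. We prove both parts together, with these parameters:

- For part (a), $t'=t+2\Delta-1$ and $\lambda=16$.
- For part (b), $t'=t$ and $\lambda=16(\kappa+1)$.

**The network.** The nodes are the genes $i$, the *junctions* $(l,j)$ and the patients $j$. The genes of $M_l$ and the junctions $(l,j)$ *belong to* cluster $l$. There are $N$ edges, of two types:

- a *cell edge* $i\to(l,j)$ for each $i\in M_l$ and each $j$, with range $\{0,1\}$ and cost zero;
- a *trunk* $(l,j)\to j$, with range $\{-1,\dots,|M_l|+1\}$ and cost $\phi_l$.

We write $\nabla_e$ for the cost increments of edge $e$. A *flow* $Y$ gives each edge a value in its range, and $Q(Y)$ is its total cost. Let $\partial Y(a)$ be the outflow minus the inflow at node $a$. Set $\gamma(i)=r_i$, $\gamma(l,j)=0$ and $\gamma(j)=-c_j$. We identify $\Omega$ with the set of flows satisfying $\partial Y=\gamma$, and we define
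$$\Omega_{ab}=\{Y:\partial Y=\gamma+\mathbf 1_a-\mathbf 1_b\}.$$
In particular $\Omega_{aa}=\Omega$. We put $\pi(Y)=e^{-\beta Q(Y)}/W$ for every flow.

A *log-concave weight* is a function $f(Y)=\prod_ef_e(Y_e)$ in which each $f_e$ is a nonnegative log-concave sequence whose support is an interval in the range of $e$. The weight of a set is the sum of the weights of its elements.

**Lemma 1.** *Let $f$ be a log-concave weight with $f(\Omega)=1$.*

*(i) Under $f$ on $\Omega$, each $Y_e$ has a log-concave law with interval support.*

*(ii) $f(\Omega_{ab})f(\Omega_{ba})\le1$ for all nodes $a,b$.*

*(iii) $f(\Omega_{ab})f(\Omega_{bd})\le2f(\Omega_{ad})$ for all nodes $a,b,d$.*

*Proof.* A homogeneous polynomial $\sum F(\alpha)z^\alpha$ is *denormalized Lorentzian* if $\sum F(\alpha)z^\alpha/\alpha!$ is Lorentzian. We use three facts from [13].

- Monomials have this property. So do bivariate homogeneous polynomials whose coefficients are nonnegative and log-concave without internal zeros (Example 2.26).
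- The property is preserved by products (Corollary 3.8).
- It implies that the support is M-convex, and that each matrix $H_{ab}=F(\alpha+\mathbf 1_a+\mathbf 1_b)$ has at most one positive eigenvalue.

Multiplying by $\prod_a z_a^2$ shows that $\alpha$ may have negative entries in the last statement. The $2\times2$ principal minors of $H$ show that $F$ is log-concave along every direction $\mathbf 1_a-\mathbf 1_b$. M-convexity excludes internal zeros along such a direction.

For an edge $e:a\to b$ with range $\{p,\dots,q\}$, form $\sum_xf_e(x)z_a^{x-p}z_b^{q-x}$. Multiply over all edges. After a fixed translation of the exponents, the coefficient $F(\gamma')$ of the product is the weight of the flows with $\partial Y=\gamma'$. This proves (ii).

The probability that $Y_e=x$ equals $f_e(x)F'(\gamma-x\mathbf 1_a+x\mathbf 1_b)$, where $F'$ refers to the network without $e$. This proves (i).

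For (iii), take $\alpha=\gamma-\mathbf 1_b-\mathbf 1_d$. The claim becomes $H_{ad}H_{bb}\le2H_{ab}H_{bd}$, so assume $H_{bb}>0$. Since $H$ has one positive eigenvalue, the matrix $S_{uv}=H_{ub}H_{bv}-H_{bb}H_{uv}$ is positive semidefinite. Also $S_{uu}\le H_{ub}^2$. Hence $-S_{ad}\le\sqrt{S_{aa}S_{dd}}\le H_{ab}H_{bd}$, as required. ∎

**Prices.** Call a value $x$ *typical* for $e$ if $\pi_\beta(Y_e=x)\ge1/(4N^2)$. By Lemma 1(i), the typical values of an edge form an interval. A flow is typical if all its values are. Each edge takes at most $N$ values on $\Omega$, so the typical matrices have $\pi_\beta$-probability at least $3/4$.

**Lemma 2.** *There is a real function $h$ on the nodes such that, for all $a,b$,*
$$\pi(\Omega_{ab})\le2e^{-\beta(h(b)-h(a))}.\tag{1}$$
*Moreover, if $x$ is typical for the edge $e:a\to b$, then*
$$\nabla_e(x)-\tau\le h(b)-h(a)\le\nabla_e(x+1)+\tau.\tag{2}$$
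*The left inequality is asserted when $x-1$ is in the range of $e$, and the right one when $x+1$ is.*

*Proof.* Let $\ell(a,b)=-\beta^{-1}\ln(\pi(\Omega_{ab})/2)\in(-\infty,\infty]$. By Lemma 1(iii), $\ell$ satisfies the triangle inequality. Therefore $h(b)=\min\{0,\min_a\ell(a,b)\}$ satisfies $h(b)\le h(a)+\ell(a,b)$, which is (1).

Raising $Y_e$ from $x$ to $x+1$ maps matrices injectively into $\Omega_{ab}$. Hence $\pi(\Omega_{ab})\ge e^{-\beta\nabla_e(x+1)}/(4N^2)$. Lowering $Y_e$ gives $\pi(\Omega_{ba})\ge e^{\beta\nabla_e(x)}/(4N^2)$. Comparing these bounds with (1) gives (2). ∎

Number the patients in increasing order of $c_j$, breaking ties in increasing order of $h(j)$.

**Observation 1.** *If a typical matrix has $x_{lj}<x_{lj'}$, then $h(l,j)\le h(l,j')+2\tau$. Also, $h(j)\le h(j')+4\tau$ whenever $j\le j'$.*

*Proof.* In the first statement, some gene $g\in M_l$ has a $0$ at $j$ and a $1$ at $j'$. By (2), $h(l,j)\le h(g)+\tau\le h(l,j')+2\tau$.

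For the second statement we may assume $c_j<c_{j'}$. Any typical matrix then has $x_{lj}<x_{lj'}$ for some $l$. By (2) and convexity,
$$h(j)\le h(l,j)+\nabla_l(x_{lj}+1)+\tau\le h(l,j')+\nabla_l(x_{lj'})+3\tau\le h(j')+4\tau.\qquad∎$$

Define the *adjusted cost* of a flow by
$$\widehat Q(Y)=Q(Y)+\sum_ah(a)\big(\partial Y(a)-\gamma(a)\big).$$
On $\Omega_{ab}$ it equals $Q(Y)+h(a)-h(b)$. By (2), changing one edge between two adjacent typical values changes $\widehat Q$ by at most $\tau$.

**Localization.** Let $\nu_0$ be $\pi$ restricted to typical flows and scaled so that $\nu_0(\Omega)=1$. Then $\nu_0\le\frac43\pi$, and the matrices with $Q\le t$ have $\nu_0$-probability between $1/3$ and $2/3$.

Given $\nu_k$, draw $A_k,B_k\in\Omega$ independently from $\nu_k$. Put $D_k=A_k+B_k$, and define, for every flow $Y$,
$$\nu_{k+1}(Y)=\frac{\nu_k(Y)\,\nu_k(D_k-Y)}{\sum_{A\in\Omega}\nu_k(A)\,\nu_k(D_k-A)}.$$
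This is a log-concave weight whose factor at edge $e$ is symmetric about $D_k(e)/2$. On $\Omega$, it is the conditional law of $A_k$ given $\mathcal F_{k+1}=\sigma(D_0,\dots,D_k)$.

**Lemma 3.** *There is a $k\ge0$ such that the event*
$$\mathcal G=\{Q(A_k)\le t<Q(B_k)\ \text{ and }\ \|A_k-B_k\|_\infty\le1\}$$
*has probability at least $1/(16N^9)$. Here the norm is over all edges, including trunks. Moreover, for all $a,b$ and $Y\in\Omega_{ab}$,*
$$\mathbb E\,\nu_{k+1}(Y)\le4e^{-\beta\widehat Q(Y)}/W.\tag{3}$$

*Proof.* Let $s_k=\Pr[Q(A_k)\le t<Q(B_k)]$, so that $s_0\ge2/9$. Let $\sigma$ be the conditional probability of this event given $\mathcal F_{k+1}$. By symmetry, each of the subsets $\{Q\le t\}$ and $\{Q>t\}$ of $\Omega$ has $\nu_{k+1}$-probability at least $\sigma$. One of them has probability at least $1/2$. Hence $s_{k+1}\ge s_k/2$, and $s_k\ge\frac29\,2^{-k}$.

Fix an edge $e$, and let $\zeta_k=A_k(e)-B_k(e)$. Given $\mathcal F_{k+1}$, the variable $X=A_k(e)-D_k(e)/2$ is symmetric, and it is log-concave by Lemma 1(i). Its law is therefore a mixture of centered uniform laws on consecutive points of $\mathbb Z$ or of $\mathbb Z+\frac12$. The uniform law on $s$ such points has second and fourth moments
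$$m_2=\frac{s^2-1}{12},\qquad m_4=\frac{(s^2-1)(3s^2-7)}{240},$$
which satisfy $5m_4+m_2=9m_2^2$. By Jensen's inequality, the moments of $X$ satisfy $5m_4+m_2\ge9m_2^2$.

Now $\zeta_k=2X$, while $\zeta_{k+1}$ is the difference of two conditionally independent copies of $X$. Therefore
$$\mathbb E[\zeta_{k+1}^4-\zeta_{k+1}^2\mid\mathcal F_{k+1}]=2m_4+6m_2^2-2m_2\le\tfrac13(16m_4-4m_2)=\tfrac13\,\mathbb E[\zeta_k^4-\zeta_k^2\mid\mathcal F_{k+1}].$$
For an integer $\zeta$, the quantity $\zeta^4-\zeta^2$ is nonnegative, and it is at least $12$ if $|\zeta|\ge2$. Since $|\zeta_0|\le N$, a union bound over the edges gives
$$\Pr[\|A_k-B_k\|_\infty\ge2]\le N^5\,3^{-k}/12.$$
Take the least $k$ with $(3/2)^k\ge N^5$. Then $2^k\le2N^9$, and $\Pr[\mathcal G]\ge(\frac29-\frac1{12})2^{-k}\ge1/(16N^9)$.

It remains to prove (3). The denominator in the definition of $\nu_{s+1}$ is the conditional probability of $D_s$. Summing over the possible values of $D_s$ gives
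$$\mathbb E[\nu_{s+1}(Y)\mid\mathcal F_s]\le\nu_s(Y)\,\nu_s(\Omega_{ba}).$$
For $s\ge1$, symmetry gives $\nu_s(\Omega_{ba})=\nu_s(\Omega_{ab})$, and this number is at most $1$ by Lemma 1(ii). Hence
$$\mathbb E\,\nu_{k+1}(Y)\le\nu_0(Y)\,\nu_0(\Omega_{ba})\le\tfrac{16}9\,\pi(Y)\,\pi(\Omega_{ba}),$$
and (3) follows from (1). ∎

**Reversing circuits.** Let $A,B\in\Omega$ be typical, with $\|A-B\|_\infty\le1$ and $Q(A)\le t<Q(B)$. Call an edge *active* if $A$ and $B$ differ on it. Orient an active edge forward if $A_e<B_e$, and backward otherwise. Since $\partial A=\partial B$, every node $a$ has the same number $d_a$ of incoming and outgoing active edges. By (2), the prices at the two ends of an active cell edge differ by at most $\tau$.

A *pairing* matches the incoming and outgoing active edges at every node. A matched pair of edges is a *visit* to that node. A pairing splits the active edges into directed circuits, which we order by their first edges in a fixed list of all edges. To *reverse* an edge is to give it its value in $B$.

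The *span* of a visit to the patient $j$, or to a junction $(l,j)$, is $\{j\}$. A visit to a gene uses two cell edges, at patients $u<u'$, and its span is the interval $[u,u']$. Consecutive visits of a circuit have intersecting spans.

**Definition 1.** A *position* consists of a circuit and a directed arc of it, running from a visit at a node $a$ to a visit at a node $b$, such that the two spans intersect. The arc may be empty or the whole circuit. The flow $Y\in\Omega_{ab}$ of the position is obtained from $A$ by reversing this arc and all earlier circuits.

The next lemma is a discrete form of the mountain climbing theorem.

**Lemma 4.** *For every pairing there is a sequence of positions leading from $A$ to $B$. Each step either moves each end of the arc by at most one edge, or passes from a fully reversed circuit to an empty arc of the next circuit. In particular, each step changes $\widehat Q$ by at most $2\tau$.*

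*Proof.* Consider one circuit. The trunks form a forest, so the circuit visits a gene and involves at least two patient indices. Choose junction visits with the smallest and the largest patient index. Let $J_0,\dots,J_p$ and $J'_0,\dots,J'_q$ be the spans along the two sides of the circuit, from the lowest visit to the highest.

Color the grid square $(s,s')$ red if $J_s$ lies entirely above $J'_{s'}$, and blue if it lies entirely below. Consecutive spans intersect, so a red square and a blue square never share a side. No square with $s=0$ or $s'=q$ is red. No square with $s=p$ or $s'=0$ is blue. Thus no side-connected path of colored squares joins these two parts of the boundary.

By planar duality, a path of uncolored squares, with diagonal steps allowed, joins $(0,0)$ to $(p,q)$. Each square on it specifies the arc through the lowest visit that ends at visits $s$ and $s'$. These arcs lead from the empty arc to the whole circuit. Concatenate the sequences for all circuits. ∎

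**Repairing a position.** Consider a position with flow $Y\in\Omega_{ab}$ and trunk values $y_{lj}$. Let the spans at $a$ and $b$ be $[u,u']$ and $[v,v']$. The patient $o=\max(u,v)$ lies in both. Call the position *stiff* if $a$ and $b$ belong to different clusters $l$ and $l'$, and $y_{lo}$ and $y_{l'o}$ are kinks of $\phi_l$ and $\phi_{l'}$, respectively.

**Lemma 5.** *For every position there is a $Z\in\Omega$ with $\|Z-Y\|_1\le8$ and*
$$Q(Z)\le\widehat Q(Y)+2\Delta+12\tau.$$
*If the position is not stiff, then $2\Delta$ may be replaced by $\Delta$.*

*Proof.* If $a=b$, take $Z=Y$. Otherwise let $a$ and $b$ belong to clusters $l$ and $l'$. If either node is a patient, then it equals $o$, and the corresponding terms below are omitted. Let
$$\xi=y-\mathbf 1_{(l,o)}+\mathbf 1_{(l',o)},$$
and let $Q(\xi)$ be the cost of this table of trunk values. We first find $Z$ with $Q(Z)\le Q(\xi)$.

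Let $w=v$ if $v\ge u$, and $w=v'$ otherwise. Then $u\le w$ and $o\in\{u,w\}$. If $a$ is a gene, both cells of its visit equal $1$ in $Y$; lower the one at $u$. If $b$ is a gene, both cells of its visit equal $0$; raise the one at $w$. Then lower the trunk $(l,u)$ and raise the trunk $(l',w)$. The result is a binary matrix $X$ with row sums $r$ and column sums $c-\mathbf 1_u+\mathbf 1_w$.

If $u=w$, take $Z=X$. Otherwise $c_u\le c_w$, so column $w$ of $X$ has more ones than column $u$. The table $\xi$ is obtained from the table $x$ of $X$ by moving one unit of a cluster $q$ from $w$ to $u$. Here $q=l$ if $o=w$, in which case $a$ is a gene. If $o=u$, then $b$ is a gene and $q=l'$.

**Case 1:** *$x_{qw}>x_{qu}$.* Some gene of $M_q$ has a $1$ at $w$ and a $0$ at $u$. Moving this $1$ to $u$ gives a matrix $Z\in\Omega$ with table $\xi$.

**Case 2:** *$x_{qw}\le x_{qu}$.* Convexity gives $Q(X)\le Q(\xi)$. Some other cluster has more ones at $w$ than at $u$. Moving a $1$ from $w$ to $u$ in a gene of that cluster gives $Z\in\Omega$, and convexity gives $Q(Z)\le Q(X)$.

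At most four cell changes and four trunk changes were made.

To bound $Q(\xi)$, we claim that
$$\nabla_l(y_{lo})-6\tau\le h(o)-h(a)\le\nabla_l(y_{lo}+1)+6\tau,\tag{4}$$
and likewise for $b$ and $l'$. If $a$ is a junction, this follows from (2). Suppose that $a$ is a gene. Then $h(a)$ is within $\tau$ of both $h(l,u)$ and $h(l,u')$. One of the typical matrices $A,B$ has the value $y_{lo}$ on the trunk $(l,o)$. Let $\bar x$ be its table.

If $\bar x_{lo}<\bar x_{lu'}$, Observation 1 gives $h(l,o)\le h(a)+3\tau$, and the upper bound follows from (2). Otherwise, by Observation 1, (2) and convexity,
$$h(o)\le h(u')+4\tau\le h(l,u')+\nabla_l(\bar x_{lu'}+1)+5\tau\le h(a)+\nabla_l(\bar x_{lo}+1)+6\tau.$$
If $\bar x_{lu}<\bar x_{lo}$, Observation 1 gives $h(l,o)\ge h(a)-3\tau$, and the lower bound follows from (2). Otherwise
$$h(o)\ge h(u)-4\tau\ge h(l,u)+\nabla_l(\bar x_{lu})-5\tau\ge h(a)+\nabla_l(\bar x_{lo})-6\tau.$$
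This proves (4).

If $a$ and $b$ belong to the same cluster, then $\xi=y$, and (4) gives $h(b)-h(a)\le\Delta+12\tau$. Hence $Q(\xi)\le\widehat Q(Y)+\Delta+12\tau$. Otherwise (4) gives
$$Q(\xi)=Q(Y)+\nabla_{l'}(y_{l'o}+1)-\nabla_l(y_{lo})\le\widehat Q(Y)+\delta_l(y_{lo})+\delta_{l'}(y_{l'o})+12\tau.$$
Unless the position is stiff, at least one of the two $\delta$ terms is zero or omitted. ∎

**Lemma 6.** *Along a run of consecutive stiff positions in the sequence of Lemma 4, $\widehat Q$ varies by at most $16\kappa\tau$.*

*Proof.* If $\kappa=0$, there are no stiff positions. Otherwise, neither end of the arc visits a patient during the run. So no trunk changes, $Q(Y)$ is constant, and each end stays in one cluster. It suffices to show that the price at each end varies by at most $8\kappa\tau$.

Consider the end in cluster $l$, and let $h_1\le h_2\le\cdots$ be the prices of the genes of $M_l$. Suppose this end is at a junction $(l,j)$. Then $o=j$, and $s=y_{lj}$ is a kink. In one of $A,B$, exactly $s$ genes of $M_l$ are mutated in patient $j$. Applying (2) to the cell edges at $(l,j)$ gives
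$$h_s-\tau\le h(l,j)\le h_{s+1}+\tau.$$
The visit uses an active cell edge, so $h(l,j)$ is within $\tau$ of the price of a gene of $M_l$. That price is at most $h_s$ or at least $h_{s+1}$. Hence $h(l,j)$ is within $\tau$ of $h_s$ or of $h_{s+1}$. As $s$ ranges over the kinks, this gives at most $2\kappa$ special values.

Every move of the end joins a gene to such a junction and changes the price by at most $\tau$. So the interval of prices swept by the moves is covered by $2\kappa$ intervals of radius $2\tau$. Its length is at most $8\kappa\tau$. ∎

Call a flow *close* if it is within $\ell_1$-distance $8$ of a matrix $Z\in\Omega$ with $Q(Z)\le t'$. Let $\mathcal Y$ be the set of close flows in $\bigcup_{a,b}\Omega_{ab}$ with $\widehat Q\ge t-\lambda\tau$. This set does not depend on $A$, $B$ or the pairing.

**Lemma 7.** *Every sequence given by Lemma 4 contains a position whose flow is in $\mathcal Y$.*

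*Proof.* The first flow $A$ is close. Let $Y$ be the flow of the last close position. If this is the final position, then $\widehat Q(Y)=Q(B)>t$. Otherwise, at every later position the repair $Z$ of Lemma 5 has $Q(Z)\ge t'+1$, because $Q$ is integer-valued.

In part (a), $t'+1=t+2\Delta$. The next position therefore has $\widehat Q\ge t-12\tau$, and so $\widehat Q(Y)\ge t-14\tau$.

In part (b), $t'=t$ and $\Delta=1$. The final position is not stiff, so there is a first later position that is not stiff. It has $\widehat Q\ge t-12\tau$. It is separated from $Y$ by at most two steps and one stiff run. By Lemma 6, $\widehat Q(Y)\ge t-16(\kappa+1)\tau$. ∎

**Counting.** Take $k$ from Lemma 3, condition on $\mathcal F_{k+1}$, and write $D=D_k$. Let $\mathcal C$ be the set of flows obtained by rounding each entry of $D/2$ up or down to an integer. By the symmetry of its factors, $\nu_{k+1}$ is constant on $\mathcal C$. The event $\mathcal G$ says that $A_k$ lies in
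$$\mathcal A=\{A\in\mathcal C\cap\Omega:Q(A)\le t<Q(D-A)\}.$$
We claim that
$$\Pr[\mathcal G\mid\mathcal F_{k+1}]=\nu_{k+1}(\mathcal A)\le N^4\,\nu_{k+1}(\mathcal Y).\tag{5}$$
We may assume that $\nu_{k+1}$ is positive on $\mathcal C$, so that all flows in $\mathcal C$ are typical. For $A\in\mathcal A$ and $B=D-A$, the active edges are those on which $D$ is odd. Thus every $A\in\mathcal A$ has the same number $\Pi=\prod_ad_a!$ of pairings.

For each $A$ and each pairing, choose a position by Lemma 7 and record:

- its flow $Y\in\mathcal Y\cap\mathcal C$;
- its two end visits, and which of the two arcs between them is reversed, for at most $2(N^2/2)^2\le N^4$ choices;
- the pairing, as a set of unordered pairs of edges.

The record determines the circuits, their order and the set of reversed edges. It therefore determines $A$.

Orient each active edge forward if $Y$ rounds it down, and backward otherwise. Every pair other than the two end visits then matches an incoming edge with an outgoing edge. Given the first two items, there are consequently at most $\Pi$ choices for the third. Hence $|\mathcal A|\,\Pi\le N^4\,|\mathcal Y\cap\mathcal C|\,\Pi$, which proves (5).

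Take expectations in (5) and apply Lemma 3. Since $e^{\beta\tau}=8N^2$,
$$\frac1{16N^9}\le N^4\,|\mathcal Y|\,\frac{4e^{-\beta t}(8N^2)^\lambda}{W}.$$
Every flow of $\mathcal Y$ is close, so $|\mathcal Y|\le(2N+1)^8\,|\Omega|\,p(t')$. Using $N\ge4$, we conclude that
$$\mathrm{Ch}(t)\le\frac{We^{\beta t}}{|\Omega|}\le64N^{13}(2N+1)^8(8N^2)^\lambda\,p(t')\le N^{32+3.5\lambda}\,p(t').$$
The exponent is $88$ in part (a) and at most $88(\kappa+1)$ in part (b). This proves Theorem 1. ∎

### Proof of Theorem 2

**Implementation.** Fact 1 counts integer flows with given net outflows $\gamma$ and capacities $u_e$. To see this, use one row for each edge and one column for each node. The row of $e:a\to b$ has the entry $Y_e$ in column $a$, the entry $u_e-Y_e$ in column $b$, and bound zero elsewhere. Its sum is $u_e$. Column $a$ has sum $\gamma(a)+\sum_{e\text{ into }a}u_e$.

Let $U\ge2N$ be a multiple of $L$. An *$s$-link* consists of a forward edge of capacity $U-1+s$ and a backward edge of capacity $U-1$ between the same two nodes. It carries a net flow $x\in\{0,\dots,n_g\}$ in exactly $U-(x-s)_+$ ways.

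Take $\beta$ in the grid of Algorithm 1. Give each trunk $(l,j)$ capacity $|M_l|$, and put $\beta U\delta_l(s)$ copies of the $s$-link in series with it, for every $s$. Up to a known power of $U$, the number of flows representing a matrix $A$ is
$$\prod_{l,j,s}\Big(1-\frac{(x_{lj}-s)_+}U\Big)^{\beta U\delta_l(s)}.$$
Since $-z-z^2\le\ln(1-z)\le-z$ on $[0,\frac12]$, this product lies between $e^{-\beta Q(A)-N^2L/U}$ and $e^{-\beta Q(A)}$.

A polynomially large $U$ therefore gives any inverse polynomial relative accuracy for $\sum_Ae^{-\beta Q(A)}$. The case $\beta=0$ gives $|\Omega|$, so we can estimate $G(\beta)$. Medians of repeated runs make the failure probabilities as small as needed.

Fixing the value of a cell edge produces another bounded flow problem. We can thus choose the cells one at a time from their estimated conditional probabilities, as in [20]. This implements Step 3. If a counting call fails and the result is not in $\Omega$, we return a fixed matrix of $\Omega$, found by a maximum flow computation.

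**Accuracy.** If $p(t)=0$, the output is $0$. Assume that $p(t)>0$, so that $p(t)\ge2^{-N}$. For $\beta>N$, separating the matrices with $Q\le t$ from the others gives
$$G(N)\le G(\beta)+e^{-N}\le2G(\beta).$$
Restricting $\beta$ to $[0,N]$ thus loses a factor of at most $2$. Since $|t-Q|\le L$, restricting it to the grid loses a factor of at most $e$. Choosing by the estimates loses another factor of at most $2$. By Theorem 1, the chosen $\beta$ satisfies
$$G(\beta)\le11\,\mathrm{Ch}(t)\le11R\,p(t'),$$
where $t'=t+2\Delta-1$ in part (a) and $t'=t$ in part (b).

The variable averaged in Step 4 lies in $[0,1]$ and has mean $p(t)/G(\beta)$ under $\pi_\beta$. By the total variation bound and Hoeffding's inequality, the sample mean is within $\varepsilon/(30R)$ of this value with probability at least $0.99$. Hence, with overall probability at least $3/4$,
$$|\widehat p-p(t)|\le\frac\varepsilon3\,p(t)+\frac43\cdot11R\,p(t')\cdot\frac{\varepsilon}{30R}\le\varepsilon\,p(t').\qquad∎$$

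### Proof of Proposition 3

(i) It is strongly NP-hard to decide whether positive integers $a_1,\dots,a_m$ with sum $nB$ can be split into $n\ge2$ groups of sum $B$, since this includes 3-Partition [21]. After scaling, assume that $B$ and all $a_l$ are multiples of $mn$. Take $n$ patients, each with burden $m+B$. Let cluster $l$ consist of $n+a_l$ genes, each mutated once, and put $t=m$.

A valid split gives a matrix with $Q=m$ for either score. Take $x_{lj}=1+a_l$ if $a_l$ is in group $j$, and $x_{lj}=1$ otherwise.

Conversely, every cluster has a patient with $x_{lj}\ge2$. If $Q\le m$, this patient is unique, and we put $a_l$ in its group. For that patient, $0\le x_{lj}-1-a_l\le n-1$. For all other patients, $x_{lj}-1\in\{-1,0\}$. Summing over $l$ shows that each group sum differs from $B$ by less than $mn$. By divisibility, it equals $B$.

(ii) Given a graph on $n$ vertices, take one gene for each vertex and $2n$ further genes, all mutated once. Take three patients of burden $n$, and let the clusters be the edges of the graph. Then $p(0)>0$ if and only if the graph is 3-colorable. ∎
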